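# WORST-CASE DETERMINISTIC COMPLEXITY OF AFFINE VARIATIONAL INEQUALITIES AND BILINEAR GAMES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of an affine monotone mapping a deterministic method needs to solve a variational inequality, all other computation being free. First, we consider normalized bilinear games over the unit balls of two finite-dimensional normed spaces, one of dimension $n$ and the other of any dimension. For $\varepsilon$ below an absolute constant, we prove that the number of evaluations required for accuracy $\varepsilon$ in the worst pair of norms is $\min\{n,(n/\varepsilon)^{2/3}\}$, up to powers of $\log n$. The upper bound also holds for all normalized affine monotone problems on the unit ball of an $n$-dimensional space. Second, for each $p>2$ we construct a $p$-uniformly convex and uniformly smooth Banach space in which the optimal error after $N$ evaluations has exact order $N^{-2/p}$, even for skew affine mappings. A version of Popov's subgradient extragradient method attains this order.

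**Keywords.** Variational inequality problem; Bilinear game; Popov's method; Oracle complexity; Uniformly convex Banach space.

## 1. INTRODUCTION

Consider a real Banach space $E$ with dual $E^*$ and closed unit ball $B_E$, a closed convex set $C\subset E$ and a mapping $A:E\to E^*$. The *variational inequality problem* (VIP) asks for $z\in C$ with
$$\langle u-z,Az\rangle\ge 0,\quad \forall u\in C. \tag{1.1}$$
For bounded $C$, we measure the error of $z\in C$ by
$$\operatorname{Gap}(z)=\sup_{u\in C}\langle z-u,Az\rangle. \tag{1.2}$$
Affine monotone mappings already cover bilinear games and the minimization of $\|Mx-b\|$ in arbitrary norms. For these mappings, an evaluation is a matrix–vector product.

Much work has gone into making each iteration cheap. Korpelevich's method [1] uses two evaluations and two projections onto $C$ per step. Popov [2] removed one evaluation, Censor, Gibali and Reich [3] replaced one projection by a projection onto a half-space, and Malitsky and Semenov [4] obtained both savings at once. Sunthrayuth, Rehman and Kumam [5] carried the last scheme, with an adaptive stepsize, to 2-uniformly convex and uniformly smooth Banach spaces.

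With one evaluation per step, what remains is the total count. In a 2-uniformly convex space, methods of this type reach an error $O(1/N)$ with $N$ evaluations [6]. This order is optimal in Hilbert spaces [8, 9]. We ask what happens without 2-uniform convexity:

*How many evaluations does an affine problem require in a general norm?*

Sharp answers are known in special geometries. For $\ell_1$–$\ell_1$ and $\ell_2$–$\ell_1$ games, the count is $\varepsilon^{-2/3}$ up to logarithms. The lower bound is due to Kornowski and Shamir [11] and the upper bound to Karmarkar, O'Carroll and Sidford [12]; see [13] for randomized methods. Loginov et al. [14] treat the $\ell_1$ ball with mappings that are Lipschitz in the Euclidean norm. Guzmán and Nemirovski [10] give lower bounds for smooth convex minimization in $\ell_p$, but their gradients are not affine. For a general $n$-dimensional norm, John's theorem and [6] give the error $O(n/N)$. This says nothing until $N$ is large enough to read the whole matrix. We are not aware of an earlier bound below $n$ that holds for all norms.

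We prove two results for deterministic methods.

- **Arbitrary norms (Theorem 3.5).** For games in which one player's space has dimension $n$, the worst-case error after $N\le n/2-1$ evaluations is $\min\{1,nN^{-3/2}\}$, up to powers of $\log n$. Thus about $n^{2/3}$ evaluations give any fixed accuracy in every pair of norms, and the exponent $2/3$ cannot be lowered.
- **Uniformly convex norms (Theorem 3.7).** In the worst $p$-uniformly convex and uniformly smooth space, the optimal error for affine problems has exact order $N^{-2/p}$. Hence the exponent 2 in the convexity hypothesis of [5] cannot be raised without losing the rate $1/N$, whatever the method.

The hard payoff is a bidiagonal chain combined with a resisting oracle, as in [7, 8, 9, 11]. The new ingredient is the construction of norms, fixed before the method is chosen, in which a long chain can be hidden. It borrows from James's tree space [19], interpolation with Hilbert space [20] and random polytopes [21]. The upper bound in Theorem 3.5 combines a level method [24] with two known tools: the low $M^*$ estimate [17], and Steiner points of nested sets [16].

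Section 2 fixes the model and collects these tools. Section 3 contains the two theorems, and Section 4 gives two examples.

## 2. PRELIMINARIES

The letters $c$ and $K$ denote positive absolute constants, which may change from line to line. We write $|\cdot|$ for a Euclidean norm and $G$ for a standard Gaussian vector.

**Definition 2.1.** Let $p\ge2$. A Banach space is *$p$-uniformly convex* if, for some $\gamma>0$, all unit vectors satisfy $\|(x+y)/2\|\le 1-\gamma\|x-y\|^p$. It is *uniformly smooth* if $\|x+ty\|+\|x-ty\|=2+o(t)$ as $t\to0$, uniformly over unit vectors $x,y$.

**Definition 2.2.** An *$N$-call method* knows the spaces and their norms, but not $A$. It chooses $z_1,\dots,z_N$ anywhere in the space, receives $Az_j$ after each choice, and returns a point of $C$. Every choice is a deterministic function of the earlier answers.

(1) We denote by $e_N(E)$ the infimum, over $N$-call methods, of the worst gap for $C=B_E$ and $Az=Mz+a$, where $M$ is linear, $\langle z,Mz\rangle\ge0$ for all $z$, and $\|M\|,\|a\|\le1$.

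(2) A *normalized game* on $X\times Y$ is a function
$$F(x,y)=\beta(x,y)+\langle x,a\rangle+\langle y,a'\rangle,$$
where $\beta$ is bilinear and $\|\beta\|,\|a\|,\|a'\|\le1$. Put $A_F=(\nabla_xF,-\nabla_yF)$. The number $e_N(X,Y)$ is defined as in (1), for these mappings and $C=B_X\times B_Y$.

The linear part of $A_F$ is skew, and
$$\langle (x,y)-(u,v),A_F(x,y)\rangle=F(x,v)-F(u,y). \tag{2.1}$$
So (1.2) is the usual duality gap of the game.

**Lemma 2.3.** [22] *Let $E$ be smooth and $p$-uniformly convex. Put $\psi=\|\cdot\|^p/p$, $J_p=\nabla\psi$ and $D(x,y)=\psi(x)-\psi(y)-\langle x-y,J_py\rangle$. There is $\mu>0$ such that $D(x,y)\ge\mu\|x-y\|^p$ for all $x,y$.*

**Lemma 2.4.** [17, 18] *Let $X$ be a normed space of dimension $n\ge2$. It has a Euclidean structure such that*
$$\mathbb E\|G\|^2\le1,\qquad (\mathbb E\|G\|_*^2)^{1/2}\le Kn\log n .$$
*In this structure, for each $1\le k\le n$ there is a subspace $V_0$ of dimension at most $k$ with*
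$$\operatorname{dist}_X(x,V_0)\le Kk^{-1/2}|x|,\quad\forall x\in X. \tag{2.2}$$

The first assertion is the $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier. Inequality (2.2) is dual to the low $M^*$ estimate $|g|\le Kk^{-1/2}\|g\|_*$ for $g\perp V_0$.

Let $\sigma_S$ be the support function of a nonempty compact convex set $S$. Its *Steiner point* is $s(S)=\mathbb E[\sigma_S(G)G]=\mathbb E\nabla\sigma_S(G)$, which belongs to $S$. The next proof follows an idea of [16].

**Lemma 2.5.** *In the setting of Lemma 2.4, let $B_X\supset S_1\supset\dots\supset S_{k+1}$ be nonempty compact convex sets, and let $s_j=s(S_j)$. Then*
$$\min_{1\le j\le k}\operatorname{dist}_X(s_{j+1}-s_j,V_0)\le Kn(\log n)^{3/2}k^{-3/2}.$$

*Proof.* The functions $\Delta_j=\sigma_{S_j}-\sigma_{S_{j+1}}$ are nonnegative, and their sum is at most $2\|\cdot\|_*$. Let $w_j$ be a Euclidean unit vector in the direction of $s_j-s_{j+1}$. By the Cauchy–Schwarz inequality,
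$$\sum_{j\le k}|s_j-s_{j+1}|=\mathbb E\sum_{j\le k}\langle G,w_j\rangle\Delta_j(G)\le2\,\mathbb E\Big[\|G\|_*\max_{j\le k}|\langle G,w_j\rangle|\Big]\le Kn\log n\sqrt{\log(k+1)}.$$
Apply (2.2) to the smallest term. □

**Lemma 2.6.** *Let $\|\cdot\|_0$ be a norm on $\mathbb C^d$, and let $2<p<\infty$, $q=p/(p-1)$ and $\theta=2/p$. Let $\|\cdot\|_\theta$ be the complex interpolation norm between $\|\cdot\|_0$ and $|\cdot|$. Then:*

(i) $\|x\|_\theta\le\|x\|_0^{1-\theta}|x|^\theta$.

(ii) *A linear or bilinear form bounded by $L$ for both $\|\cdot\|_0$ and $|\cdot|$ is bounded by $L$ for $\|\cdot\|_\theta$.*

(iii) *The norm $\|\cdot\|_\theta$ satisfies Clarkson's inequality*
$$\|x+y\|^p+\|x-y\|^p\le2\big(\|x\|^q+\|y\|^q\big)^{p/q}. \tag{2.3}$$

*Proof.* Parts (i) and (ii) are standard [23, Chapter 4]. The map $(x,y)\mapsto(x+y,x-y)$ has norm $1$ from the $\ell_1$-sum to the $\ell_\infty$-sum of two copies of any space. It has norm $\sqrt2$ on the $\ell_2$-sum of two copies of a Hilbert space. Interpolation [23, Section 5.1] gives (iii). □

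Inequality (2.3) passes to $\ell_p$-sums, by the triangle inequality in $\ell_{p/q}$. For unit vectors it gives
$$\|(x+y)/2\|^p\le1-\|(x-y)/2\|^p,\qquad \|x+ty\|+\|x-ty\|\le2(1+|t|^q)^{1/q}.$$
It therefore implies $p$-uniform convexity and uniform smoothness.

## 3. MAIN RESULTS

We begin with arbitrary norms, under the following assumptions:

- (H1) $X$ and $Y$ are finite-dimensional normed spaces, and $\dim X=n\ge2$.
- (H2) $F$ is a normalized game on $X\times Y$.

---

**Algorithm 1** (Subspace method)

**Step 0:** Fix $\varepsilon>0$ and $1\le k\le n$, and take $V_0$ from Lemma 2.4. Evaluate $A_F$ at $(0,0)$ and at $(v,0)$ for each $v$ in a basis of $V_0$. Set $j=1$.

**Step 1:** Find a saddle point $(x_j,y_j)$ of $F$ on $(B_X\cap V_{j-1})\times B_Y$, where $x$ minimizes. Put $U_j=F(x_j,y_j)$ and evaluate $A_F(0,y_j)$.

**Step 2:** Form
$$S_j=\{u\in B_X:\ F(u,y_i)\le U_j-\varepsilon,\ i=1,\dots,j\}.$$
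If $S_j=\emptyset$, return $(x_j,\hat y)$, where $\hat y$ maximizes $\min_{u\in B_X}F(u,\cdot)$ over $\operatorname{conv}\{y_1,\dots,y_j\}$.

**Step 3:** Put $s_j=s(S_j)$ and $V_j=V_{j-1}+\mathbb Rs_j$. Evaluate $A_F(s_j,0)$, increase $j$ by one and go to Step 1.

---

By linearity, the evaluations determine $F$ on $V_{j-1}\times Y$ and on $X\times\{y_1,\dots,y_j\}$. So every step uses only available information.

**Lemma 3.1.** *Under (H1), for $1\le N\le n$,*
$$\max\{e_N(X,Y),\,e_N(X)\}\le Kn(\log n)^{3/2}N^{-3/2}.$$

*Proof.* Run Algorithm 1 on a game satisfying (H2). The values $U_j$ do not increase, so the sets $S_j$ are nested. If $S_j=\emptyset$, the minimax theorem gives $\min_{u\in B_X}F(u,\hat y)>U_j-\varepsilon$. Since $\max_{y\in B_Y}F(x_j,y)=U_j$, the output has gap below $\varepsilon$.

Let $u\in S_j$, $v\in V_{j-1}$ and $\eta=\|u-v\|$. The point $x=v/(1+\eta)$ lies in $B_X\cap V_{j-1}$, and $\|x-u\|\le2\eta$. Since $F(x,y_j)\ge U_j$ and $F(\cdot,y_j)$ is 2-Lipschitz, we get $\varepsilon\le4\eta$. Thus
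$$\operatorname{dist}_X(u,V_{j-1})\ge\varepsilon/4,\quad\forall u\in S_j. \tag{3.1}$$
As $s_j+V_0\subset V_j$, it follows that $\operatorname{dist}_X(s_{j+1}-s_j,V_0)\ge\varepsilon/4$ whenever $S_{j+1}\ne\emptyset$.

Take $\varepsilon=Kn(\log n)^{3/2}k^{-3/2}$ with $K$ large. By Lemma 2.5, the algorithm stops at some $j\le k+1$, after at most $3k+2$ evaluations. For $N\ge5$, choose $k=\lfloor(N-2)/3\rfloor$. For $N<5$, return the origin, whose gap is at most 2.

To bound $e_N(X)$, evaluate $A$ at $0$, on a basis of $V_0$ and at the successive Steiner points of
$$S_j=\{u\in B_X:\ \langle x-u,Ax\rangle\ge\varepsilon,\ \forall x\in B_X\cap V_{j-1}\},$$
with $V_j$ defined as before. These sets are nested. They satisfy (3.1) because $\|Ax\|\le2$ on $B_X$. So some $S_j$ with $j\le k+1$ is empty. The function $\langle x-u,Ax\rangle$ is convex in $x$ and affine in $u$. By the minimax theorem, some $x\in B_X\cap V_{j-1}$ has gap below $\varepsilon$. The method can identify it, since $A$ is known on $V_{j-1}$. □

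We turn to lower bounds. Given $g_1,\dots,g_m\in X^*$ and $h_1,\dots,h_m\in Y^*$, put $h_0=0$ and
$$F(x,y)=\sum_{k=1}^mg_k(x)\big(h_k(y)-h_{k-1}(y)\big)-g_1(x). \tag{3.2}$$
We also write
$$\operatorname{Var}(y)=\sum_{k=1}^m|h_k(y)-h_{k-1}(y)|,$$
and note that $|h_k(y)|\le\operatorname{Var}(y)$.

**Lemma 3.2.** *Let $(x_j,y_j)$, $1\le j\le m$, satisfy $g_k(x_j)=h_k(y_j)=0$ for $j\le k$.*

(i) *The value $A_F(x_j,y_j)$ involves only the functionals $g_k,h_k$ with $k\le j$.*

(ii) *If $|g_k(x^*)-1|\le\alpha$ and $|h_k(y^*)-1|\le\zeta$ for $1\le k\le m$, then*
$$F(x_m,y^*)-F(x^*,y_m)\ge1-\alpha\big(1+\operatorname{Var}(y_m)\big)-2m\zeta\max_k|g_k(x_m)|.$$

*Proof.* Part (i) follows from
$$\nabla_xF(x_j,y_j)=\sum_{k\le j}\big(h_k(y_j)-h_{k-1}(y_j)\big)g_k-g_1,\qquad \nabla_yF(x_j,y_j)=\sum_{k<j}g_k(x_j)(h_k-h_{k-1}).$$
For (ii), the coefficient of each $g_k(x_m)$ in $F(x_m,y^*)$ has modulus at most $2\zeta$. Moreover, since $h_m(y_m)=0$,
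$$F(x^*,y_m)=\sum_k\big(g_k(x^*)-1\big)\big(h_k(y_m)-h_{k-1}(y_m)\big)-g_1(x^*)\le\alpha\operatorname{Var}(y_m)-1+\alpha.\qquad\square$$

To defeat an $N$-call method, we take $m=N+1$ and treat its output as an $m$-th query. After query $k$, we choose $g_k$ and $h_k$ vanishing on the first $k$ queries. By part (i), the answers given along the way agree with the final mapping $A_F$. The next two lemmas provide suitable norms and functionals.

**Lemma 3.3.** *Let $m\ge2$ and $0<\zeta\le1/m$. There are $d\le(m/\zeta)^K$ and a norm $\|\cdot\|_0$ on $\mathbb C^d$ with the following property. If subspaces $W_1,\dots,W_m\subset\mathbb R^d$ of dimension at most $m$ are presented one at a time, one can answer each $W_k$ with a real functional $h_k$ vanishing on it, so that:*

(i) $\operatorname{Var}(y)\le4\|y\|_0$ *and* $\big(\sum_k|h_k(y)|^2\big)^{1/2}\le2|y|$ *for all $y\in\mathbb C^d$;*

(ii) *some $y^*\in\mathbb R^d$ satisfies $\|y^*\|_0\le1$, $|y^*|^2\le2m$ and $|h_k(y^*)-1|\le\zeta$ for $1\le k\le m$.*

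*Proof.* Put $Q=\lceil9m^2/\zeta^2\rceil$ and take the $Q$-ary tree of depth $m$. Assign unit vectors $\varphi_v\in\mathbb R^d$ to its nonroot nodes so that $|\langle\varphi_v,\varphi_w\rangle|\le1/Q$ for $v\ne w$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d\le KQ^2m\log Q$.

For a leaf $\tau$, let $z_\tau$ be the sum of the vectors along the path to $\tau$. Then $|z_\tau|^2\le2m$. Let the unit ball of $\|\cdot\|_0$ be the absolutely convex hull of all $z_\tau$ and the Euclidean ball of radius $1/m$.

Start at the root. Given $W_k$, let $P_k$ be the orthogonal projection onto it. The Gram matrix of the children of the current node has norm at most 2, so the sum of $|P_k\varphi_v|^2$ over these children is at most $2m$. Move to the first child $v_k$ with $|P_k\varphi_{v_k}|^2\le2m/Q$, and set
$$h_k=\varphi_{v_k}-P_k\varphi_{v_k}.$$

Suppose that the path to $\tau$ shares exactly $j$ edges with the chosen path. Then
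$$|h_k(z_\tau)-\mathbf 1_{\{k\le j\}}|\le m/Q+2m/\sqrt Q\le\zeta .$$
Taking $\tau=v_m$ gives (ii). For every $\tau$, we get $\operatorname{Var}(z_\tau)\le2+2m\zeta\le4$.

The Gram matrix of the chosen path also has norm at most 2. Hence
$$\Big(\sum_k|h_k(y)|^2\Big)^{1/2}\le\big(\sqrt2+m\sqrt{2/Q}\big)|y|\le2|y|.$$
In particular, $\operatorname{Var}(y)\le4\sqrt m\,|y|\le4$ when $|y|\le1/m$. Since $\operatorname{Var}$ is a seminorm, (i) follows. □

For the other player we need to bound only $\max_k\|g_k\|$. The following key lemma does this in a prescribed dimension.

**Lemma 3.4.** *Let $2\le m\le n/2$ and*
$$\Lambda=K\big(1+m^{3/2}n^{-1}\log n\big),$$
*with $K$ sufficiently large. There is a norm on $\mathbb R^n$ with the following property. For every rule that assigns to $(g_1,\dots,g_{k-1})$ a subspace $V_k$ of dimension at most $m$, there are functionals $g_1,\dots,g_m$ and a vector $x^*$ such that*
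$$g_k|_{V_k}=0,\qquad\|g_k\|_*\le\Lambda,\qquad\|x^*\|\le1,\qquad|g_k(x^*)-1|\le\tfrac1{10}.$$

*Proof.* Put $b=\lfloor n/(2m)\rfloor\ge n/(4m)$, and fix a large absolute constant $K_0$.

Suppose first that $b<K_0\log n$. Use the Euclidean norm, choose orthonormal vectors $w_k\perp V_k$, and take $g_k=\sqrt m\,w_k$ and $x^*=m^{-1/2}\sum_kw_k$. This suffices, because $\sqrt m\le4K_0m^{3/2}n^{-1}\log n$.

From now on $b\ge K_0\log n$. In particular, $n$ is large.

*Step 1: a random tree.* Arrange $2bm$ of the coordinates in $b$ rows of length $2m$. We build a tree of depth $m$ with labels $x_v\in\{0,\pm1\}^n$, starting from the label $0$ at the root.

At a node $v$ of depth less than $m$, define a random vector $\varphi$ as follows. Independently in each row, choose uniformly a coordinate where $x_v$ vanishes, and put a fair random sign there. All other entries of $\varphi$ are zero. Call this law $\pi_v$. Each coordinate lies in the support of $\varphi$ with probability at most $1/m$.

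Draw $Q=n^6$ independent samples from $\pi_v$. Each sample $\varphi$ produces two *twin* children, labelled $x_v+\varphi$ and $x_v-\varphi$. Along any path, the increments have disjoint supports and length $\sqrt b$. In particular, $|x_v|^2\le bm$.

We claim that some realization has the following two properties.

- **(P1)** Let $v$ be an internal node. Every subset of $\{0,\pm1\}^n$ that has $\pi_v$-measure at least $1/2$, and is defined by at most $n^2+2$ polynomial inequalities of degree at most two, contains a sample drawn at $v$.
- **(P2)** For every orthogonal projection $P$ of rank at most $2m$, there is a set $\Gamma$ of at most $n^2$ nodes such that each leaf $\tau$ has an ancestor $t\in\Gamma$, possibly $\tau$ itself, with
$$|P(x_\tau-x_t)|\le r:=K\sqrt{m\log n}.$$

Sets defined by one quadratic inequality form a class of VC dimension at most $(n+1)^2$. By the Sauer–Shelah lemma, they cut out at most $e^{Kn^3}$ subsets of $\{0,\pm1\}^n$. So (P1) concerns at most $e^{Kn^5}$ sets at each node. It fails with probability at most $(2Q)^me^{Kn^5}2^{-Q}<1/4$.

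For (P2), call a downward path from a node $t$ to a leaf $\tau\ne t$ a *segment*, with increment $z=x_\tau-x_t$. There are at most $m(2Q)^m$ segments. Call two segments *disjoint* if they use no common sample; twin edges count as the same sample.

Condition on the supports of all samples. The signs remain independent, so pairwise disjoint segments have independent increments. Each increment satisfies $\mathbb Ee^{\langle w,z\rangle}\le e^{|w|^2/2}$ for all $w$. For a fixed $P$, this gives
$$\mathbb E e^{|Pz|^2/4}=\mathbb E e^{\langle PG,z\rangle/\sqrt2}\le\mathbb Ee^{|PG|^2/4}\le2^m .$$
The orthogonal projections of rank at most $2m$ have a $1/n$-net in operator norm of size at most $e^{Knm\log n}$. Also $|z|\le\sqrt n$. Hence the probability that some $P$ admits $n$ pairwise disjoint segments with $|Pz|>r$ is at most
$$e^{Knm\log n}\Big(m(2Q)^m\,2^m e^{-(r-1)^2/4}\Big)^n .$$
This is below $1/4$ if the constant in $r$ is large enough.

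Outside this event, fix $P$ and take a maximal pairwise disjoint family of segments with $|Pz|>r$. It has at most $n-1$ members. Let $\Gamma$ consist of the root, the nodes on the paths from the root to the leaves of this family, and the twins of those nodes. Then $|\Gamma|\le1+2m(n-1)\le n^2$.

Given a leaf $\tau$, let $t$ be its last ancestor in $\Gamma$. Either $t=\tau$, or the segment from $t$ to $\tau$ is disjoint from every member of the family. By maximality, $|P(x_\tau-x_t)|\le r$. This proves the claim.

Fix a tree satisfying (P1) and (P2). The unit ball of our norm is the convex hull of the vectors $\pm x_\tau$, over all leaves $\tau$, and the Euclidean unit ball.

*Step 2: choosing one functional.* Let $v$ be an internal node and $V$ a subspace of dimension at most $m$. Let $P$ be the orthogonal projection onto $V+\mathbb Rx_v$, and take $\Gamma$ from (P2). With $\mathbf e_i$ the coordinate vectors, put
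$$H=\{i:\ |P\mathbf e_i|^2>400/b\}.$$
Since $\sum_i|P\mathbf e_i|^2\le2m$, we have $|H|\le mb/200$. Let $\varphi'$ be obtained from $\varphi$ by setting its coordinates in $H$ to zero. Consider the conditions
$$|\varphi-\varphi'|^2\le0.03\,b,\qquad|P\varphi'|^2\le12, \tag{3.3}$$
$$|\langle\varphi',Px_t\rangle|\le K\big(\sqrt{b\log n}+\sqrt m\log n\big),\quad\forall t\in\Gamma. \tag{3.4}$$

Under $\pi_v$, the left sides in (3.3) have means at most $b/200$ and $2$. By Markov's inequality, each condition in (3.3) fails with probability at most $1/6$.

The variable $\langle\varphi',Px_t\rangle$ is a sum of independent symmetric terms, one for each row. Its variance is at most $|Px_t|^2/m\le b$. Each term is bounded by
$$\max_{i\notin H}|P\mathbf e_i|\,|x_t|\le20\sqrt m.$$
By Bernstein's inequality and $|\Gamma|\le n^2$, condition (3.4) fails with probability at most $1/6$ for a suitable $K$.

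By (P1), some sample $\varphi$ at $v$ satisfies (3.3) and (3.4). Take the first one, and put
$$g=(\varphi'-P\varphi')/b. \tag{3.5}$$
This functional vanishes on $V+\mathbb Rx_v$, and $|g|\le1$.

For a leaf $\tau$, choose $t$ as in (P2). Then
$$b\,g(x_\tau)=\langle\varphi',x_\tau\rangle-\langle\varphi',Px_t\rangle-\langle P\varphi',P(x_\tau-x_t)\rangle .$$
The first term has modulus at most $b$, because $x_\tau\in[-1,1]^n$. The second is bounded by (3.4), and the third by $\sqrt{12}\,r$. Therefore
$$\|g\|_*\le1+K\big(\sqrt{b\log n}+\sqrt m\log n\big)/b\le\Lambda. \tag{3.6}$$

*Step 3: choosing the path.* Start at the root $v_0$. At stage $k$, apply Step 2 to $v_{k-1}$ and $V_k$, obtaining $\varphi_k$, $\varphi_k'$ and $P_k$. Draw a new fair sign $\epsilon_k$. Move to the child $v_k$ labelled $x_{v_{k-1}}+\epsilon_k\varphi_k$, and let $g_k$ be $\epsilon_k$ times the functional (3.5). Finally, put
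$$x^*=x_{v_m}=\sum_j\epsilon_j\varphi_j .$$

Fix $k$. We have $g_k(x_{v_{k-1}})=0$, and (3.3) gives
$$|g_k(\epsilon_k\varphi_k)-1|\le0.03+\sqrt{12/b}\le0.07 .$$
For $j>k$, the supports of $\varphi_j$ and $\varphi_k$ are disjoint. Thus
$$g_k(\epsilon_j\varphi_j)=\epsilon_j\xi_j,\qquad\xi_j=-\epsilon_k\langle\varphi_j,P_k\varphi_k'\rangle/b,$$
and $\xi_j$ is determined before $\epsilon_j$ is drawn. The $\varphi_j$ are orthogonal and have length $\sqrt b$. By Bessel's inequality, $\sum_{j>k}\xi_j^2\le12/b$ on every path.

For each real $\lambda$, successive conditioning gives
$$\mathbb E\exp\sum_{j>k}\big(\lambda\epsilon_j\xi_j-\lambda^2\xi_j^2/2\big)\le1.$$
Consequently, for $K_0$ large,
$$\mathbb P\Big(\Big|\sum_{j>k}\epsilon_j\xi_j\Big|>0.03\Big)\le2\exp\big(-0.0009\,b/24\big)<1/n.$$
By a union bound over $k$, some choice of signs gives $|g_k(x^*)-1|\le1/10$ for all $k$. Together with (3.6), this completes the proof. □

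**Theorem 3.5.** *For $1\le N\le n/2-1$,*
$$c\min\Big\{1,\frac{n}{N^{3/2}\log n}\Big\}\ \le\ \sup_{X,Y}e_N(X,Y)\ \le\ K\min\Big\{1,\frac{n(\log n)^{3/2}}{N^{3/2}}\Big\},$$
*where the supremum runs over all pairs satisfying (H1). The lower bound holds for a pair with $\dim Y\le n^K$.*

*Proof.* The upper bound follows from Lemma 3.1 and $e_N(X,Y)\le2$.

For the lower bound, let $m=N+1$ and take $X$ from Lemma 3.4. Let $Y$ be $\mathbb R^d$ with the norm $\|\cdot\|_0$ of Lemma 3.3, for $\zeta=1/(8m\Lambda)$. Then $d\le n^K$, and neither space depends on a method.

Fix an $N$-call method. After its $k$-th query $(x_k,y_k)$, let $V_k$ and $W_k$ be the spans of $x_1,\dots,x_k$ and of $y_1,\dots,y_k$. Choose $h_k$ by Lemma 3.3. Given $g_k$ vanishing on $V_k$, answer according to the payoff $F/(4\Lambda)$, with $F$ as in (3.2). Lemma 3.2(i) makes this possible.

In this way $V_k$ is a function of $g_1,\dots,g_{k-1}$. Lemma 3.4, applied to this rule, supplies all the $g_k$ and $x^*$.

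The bilinear part of $F$ is bounded by $\max_k|g_k(x)|\operatorname{Var}(y)\le4\Lambda\|x\|\|y\|$. So $F/(4\Lambda)$ is normalized. By (2.1) and Lemma 3.2(ii), the output satisfies
$$4\Lambda\operatorname{Gap}(x_m,y_m)\ge1-\tfrac1{10}(1+4)-2m\zeta\Lambda=\tfrac14 .$$
Hence $e_N(X,Y)\ge1/(16\Lambda)$. □

We now consider a smooth $p$-uniformly convex space $E$, with the notation of Lemma 2.3. The following algorithm is the scheme of [4, 5], with the $p$-th power of the norm and a constant stepsize.

---

**Algorithm 2** (Popov's subgradient extragradient method)

**Step 0:** Put $x_1=y_0=0$ and $\lambda=\frac\mu2N^{2/p-1}$.

**Step 1:** For $k=1,2,\dots$, compute
$$y_k=\operatorname*{argmin}_{y\in B_E}\{\lambda\langle y,Ay_{k-1}\rangle+D(y,x_k)\},$$
$$T_k=\{x\in E:\ \langle x-y_k,J_px_k-\lambda Ay_{k-1}-J_py_k\rangle\le0\},$$
$$x_{k+1}=\operatorname*{argmin}_{x\in T_k}\{\lambda\langle x,Ay_k\rangle+D(x,x_k)\}.$$

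**Step 2:** Once $y_N$ is known, return $\bar y=N^{-1}\sum_{k=1}^Ny_k$.

---

It uses the $N$ values $Ay_0,\dots,Ay_{N-1}$. Its analysis is standard; compare [6, 15].

**Lemma 3.6.** *For $A$ as in Definition 2.2(1), Algorithm 2 gives $\operatorname{Gap}(\bar y)\le(4+1/\mu)N^{-2/p}$.*

*Proof.* Put $a_k=\|x_{k+1}-y_k\|$ and $b_k=\|y_k-x_k\|$, so that $a_0=0$. Let $u\in B_E$. The optimality of $y_k$ gives $u\in T_k$. The optimality of $x_{k+1}$ then gives
$$\lambda\langle x_{k+1}-u,Ay_k\rangle\le D(u,x_k)-D(u,x_{k+1})-D(x_{k+1},x_k).$$
Since $x_{k+1}\in T_k$,
$$\lambda\langle y_k-x_{k+1},Ay_{k-1}\rangle\le D(x_{k+1},x_k)-D(x_{k+1},y_k)-D(y_k,x_k).$$
Add these inequalities and use
$$\langle y_k-x_{k+1},Ay_k-Ay_{k-1}\rangle\le a_k(b_k+a_{k-1}).$$
Summing over $k$ and applying Lemma 2.3, we obtain
$$\lambda\sum_{k=1}^N\langle y_k-u,Ay_k\rangle\le\frac1p+\sum_{k=1}^N\big(2\lambda a_k^2-\mu a_k^p+2\lambda b_k^2-\mu b_k^p\big).$$
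The quantity $2\lambda t^2-\mu t^p$ is nonpositive for $t\ge N^{-1/p}$, and at most $\mu/N$ for $0\le t\le N^{-1/p}$. So the right side is at most $1/2+2\mu$. The convexity of $y\mapsto\langle y-u,Ay\rangle$ finishes the proof. □

**Theorem 3.7.** *For each $2<p<\infty$ there is a separable Banach space $E$ satisfying (2.3), hence $p$-uniformly convex and uniformly smooth, such that*
$$\tfrac1{512}N^{-2/p}\le e_N(E)\le(4+1/\mu)N^{-2/p},\quad\forall N\ge1.$$
*The lower bound holds already for affine mappings with a skew linear part of finite rank.*

*Proof.* For $m\ge2$, apply Lemma 3.3 with $\zeta=1/(66m^2)$. Let $Z_m$ be $\mathbb R^d$ with the restriction of the norm $\|\cdot\|_\theta$ of Lemma 2.6. Put $E_m=Z_m\oplus_pZ_m$, and let $E$ be the $\ell_p$-sum of the spaces $E_m$. Then $E$ satisfies (2.3), and Lemma 3.6 gives the upper bound.

Fix an $N$-call method, and put $m=N+1$ and $R=(4m)^{1/p}\le2m$. Our mapping will act only on the summand $E_m$. Let $(x_k,y_k)$ be the component of the $k$-th query in that summand. Apply Lemma 3.3 separately to the $x_k$ and the $y_k$, obtaining $g_k,x^*$ and $h_k,y^*$. Answer according to the payoff
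$$\widetilde F(x,y)=\frac{F(Rx,Ry)}{32R^2},$$
with $F$ as in (3.2).

By Lemma 3.3(i), the bilinear part of $F$ is bounded by 16 for $\|\cdot\|_0$ and by 8 for $|\cdot|$. Each $g_k$ and $h_k$ is bounded by 4 for both norms. By Lemma 2.6(ii), the bounds 16 and 4 hold on $Z_m$. Hence the linear part and the constant term of $A_{\widetilde F}$ have norm at most 1. Also, $\operatorname{Var}(y)\le8m\|y\|_\theta$.

By Lemma 2.6(i), the vectors $x^*$ and $y^*$ have norm at most $(2m)^{1/p}$. So $(x^*,y^*)/R\in B_E$. Use this point in (2.1), and apply Lemma 3.2(ii) to the points $(Rx_j,Ry_j)$. The output $\hat z$ satisfies
$$32R^2\operatorname{Gap}(\hat z)\ge1-\zeta(1+8mR)-8mR\zeta\ge1-33m^2\zeta=\tfrac12 .$$
Since $R^2\le(8N)^{2/p}\le8N^{2/p}$, the lower bound follows. □

## 4. EXAMPLES

**Example 4.1.** Let $X$ be an $n$-dimensional normed space and $Z$ any finite-dimensional normed space. For a linear map $M:X\to Z$ and $b\in Z$ with $\|M\|,\|b\|\le1$, consider
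$$\min_{\|x\|\le1}\|Mx-b\|.$$
This is the normalized game $F(x,y)=\langle Mx-b,y\rangle$ with $Y=Z^*$. By Lemma 3.1, or by reading $M$ when that is cheaper, it can be solved to accuracy $\varepsilon\le1$ with
$$O\big(\min\{n,(n/\varepsilon)^{2/3}\log n\}\big)$$
products with $M$ and $M^*$. The implied constant depends neither on the two norms nor on the number of equations. In particular, the bound covers Chebyshev approximation over any symmetric convex body.

**Example 4.2.** For large $n$, take $N=\lfloor(n/\log n)^{2/3}\rfloor$ and the spaces $X,Y$ of Theorem 3.5. The unit ball of $E=X\oplus_\infty Y$ is $B_X\times B_Y$. For a normalized game $F$, the mapping $A_F/2$ belongs to the class in Definition 2.2(1). Thus $e_N(E)\ge c$, while $\dim E\le n^K$.

So there are spaces in which an affine VIP requires $(\dim E)^c$ evaluations by any deterministic method, even at a fixed accuracy. The polylogarithmic dependence on dimension known for simplex games [6, 12] does not extend to general norms.

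## 5. CONCLUSION

We have determined the worst-case deterministic evaluation complexity of bilinear games with one $n$-dimensional player, up to logarithms. We have also shown that the order $N^{-2/p}$ of Popov's subgradient extragradient method is optimal over $p$-uniformly convex and uniformly smooth spaces, already for affine mappings.

The lower bounds concern specially constructed norms, and we make no claim for $L_p$ itself or for randomized methods. Algorithm 1 economizes evaluations only; we give no bound on its running time. When the total dimension is $n$, Lemma 3.1 and Example 4.2 place the fixed-accuracy complexity between a positive power of $n$ and $O(n^{2/3}\log n)$. We leave the exact exponent in that case open.
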